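\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FG}{\mathcal{FG}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MA}{\mathrm{MA}}

\begin{document}

\title[Trading frequency and universal portfolios]{Trading frequency and the waiting time\\for universal portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cover's portfolio over the functionally generated portfolios eventually grows as fast as the best of them. We ask how the wait depends on the trading frequency. In a diffusion market with $n\ge4$ stocks, rebalanced at intervals of length $h$, the answer is $h^{-(n-3)/2}$. Cover's portfolio is universal on much longer horizons, no strategy is universal on much shorter ones, and the Glivenko--Cantelli property has exactly this threshold. These statements follow from matching upper and lower bounds, without logarithmic losses and uniform in the frequency and the horizon, for the largest martingale gain in the family. The main step is an induction on scales and on dimension for the Monge--Amp\`ere measure of the generating function.
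\end{abstract}

\maketitle

\section{Introduction}
An investor who learns a portfolio from the market has to decide how often to trade. Without transaction costs one may expect frequent trading to speed up learning, since it produces more observations. But it also gives the best portfolio in hindsight more noise to fit. We determine the balance of these effects for the functionally generated portfolios.

\subsection{Functionally generated portfolios}
Let $\Delta_n$ be the open unit simplex in $\R^n$, and let $\mu(t)\in\Delta_n$ be the vector of market weights of $n$ stocks. Following Fernholz \cite{F02} and Pal and Wong \cite{PW16}, a Borel map $\pi:\Delta_n\to\overline\Delta_n$ is \emph{generated} by a concave function $\Phi:\Delta_n\to(0,\infty)$ if
\begin{equation}\label{eq:fg}
\pi(p)\cdot\frac qp\ge\frac{\Phi(q)}{\Phi(p)},\qquad p,q\in\Delta_n,
\end{equation}
where vectors are divided componentwise. We write $\FG$ for the family of all such maps. If we rebalance at the times $t_i=ih$ up to the horizon $T=Nh$, the value of $\pi$ relative to the market, and the best value in hindsight, are
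\[
V_\pi(T)=\prod_{i<N}\pi(\mu(t_i))\cdot\frac{\mu(t_{i+1})}{\mu(t_i)},\qquad V^*(T)=\sup_{\pi\in\FG}V_\pi(T).
\]

\subsection{Universal portfolios}
Wong \cite{W15} extended Cover's portfolio \cite{C91} to $\FG$. The generating functions, normalized to equal $1$ at the barycenter, form a compact metric space $\mathcal C_0$ under local uniform convergence \cite[Lemma 4.4]{W15}. Take portfolios $\pi_k$ generated by a dense sequence in $\mathcal C_0$, and weights $\lambda_k>0$ with sum $1$. Buying and holding these portfolios gives \emph{Cover's portfolio}, whose value is
\begin{equation}\label{eq:cover}
\widehat V(T)=\sum_k\lambda_kV_{\pi_k}(T).
\end{equation}
For a fixed trading interval and a suitably stable market, \cite[Theorem 1.3]{W15} shows that $\frac1T\log V_\pi(T)$ converges uniformly over $\FG$ (the \emph{Glivenko--Cantelli property}) and that $\frac1T\log(V^*(T)/\widehat V(T))\to0$ (\emph{universality}).

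Later work restricts the family. In continuous time, Cuchiero, Schachermayer and Wong \cite{CSW19} treat generating functions in a ball of a H\"older space, and Allan, Cuchiero, Liu and Pr\"omel \cite{ACLP23} treat bounded families of smooth or controlled portfolios. Campbell and Wong \cite{CW22} warn that optimizing over all of $\FG$ is likely to overfit, and use a smooth rank-based subfamily. To our knowledge, it has not been asked how the time scale of Wong's theorem depends on $h$.

\subsection{Summary of main results}
Throughout, $n\ge4$ and $d=n-1$. We suppose that the centered logarithmic market weights are $\sigma X(t)$, where $\sigma$ is a constant matrix and $X$ is a $d$-dimensional Brownian motion $Z$ plus a bounded adapted drift that keeps its moments bounded. See Assumption \ref{ass}; the Atlas model is an example. Put
\[
\tau=\tau(h)=h^{-(n-3)/2},\qquad \rho=\left(\frac{\tau}{T}\right)^{1/d},\qquad\text{so that}\quad T\rho=\sqrt h\,N^{1-1/d}.
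\]
Up to terms of order $T$, $\log V_\pi(T)$ is the difference between the martingale
\[
M_\pi(T)=\sum_{i<N}\pi(\mu(t_i))\cdot\sigma\big(Z(t_{i+1})-Z(t_i)\big)
\]
and the same martingale for the market portfolio. For each fixed $\pi$ it has size at most $\sqrt T$, whatever $h$ is. Our first result gives its size when $\pi$ is chosen in hindsight. The constants implicit in $\lesssim$ and $\asymp$ never depend on $h$ or $T$.

\begin{theorem}\label{thm:1}
Under Assumption \ref{ass} there is $h_0>0$ such that, for all $h\le h_0$ and $T\ge1$,
\[
\E\sup_{\pi\in\FG}|M_\pi(T)|\asymp T\rho=T^{\frac{n-2}{n-1}}\,h^{-\frac{n-3}{2(n-1)}}.
\]
\end{theorem}

The next theorem answers our question. Its limits are taken along any sequence of pairs $(h,T)$ with $h\to0$ and $T\ge1$.

\begin{theorem}\label{thm:2}
Suppose Assumption \ref{ass} holds.
\begin{itemize}
\item[(i)] (Value of hindsight) If $h\le h_0$ and $1\le T\le\tau$, then $\E\log V^*(T)\asymp T\rho$. In particular,
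\[
\E\log V^*(1)\asymp N^{\frac12-\frac1{n-1}}\qquad\text{for }h=1/N.
\]
\item[(ii)] (Universality) If $T/\tau\to\infty$, then $\frac1T\E\log(V^*(T)/\widehat V(T))\to0$. If $T/\tau\to0$, then $\frac1T\E\log(V^*(T)/V(T))\to\infty$ for the values $V$ of any non-anticipating long-only strategies, even ones that know the model.
\item[(iii)] (Glivenko--Cantelli property) Suppose also that $X$ is stationary and strongly mixing, and let $W_h(\pi)=\frac1h\E\log V_\pi(h)$ be the growth rate of $\pi$. Then
\[
\sup_{\pi\in\FG}\left|\frac1T\log V_\pi(T)-W_h(\pi)\right|\to0\quad\text{in probability}
\]
if and only if $T/\tau\to\infty$.
\end{itemize}
\end{theorem}

Thus trading four times as often multiplies the waiting time by $2^{n-3}$. Cover's portfolio, with a prior that does not depend on $h$, attains the threshold.

The time $\tau$ has a geometric meaning. The path visits about $T/h$ balls of radius $\sqrt h$, of total volume $Th^{(d-2)/2}$, so $\tau$ is the time needed to fill a fixed fraction of the space at the resolution of one trade. The corresponding length $T^{-1/(d-2)}$ also governs the Wasserstein convergence of occupation measures in high dimensions \cite{WZ23,HMT23}. For $d=1$, suprema of stochastic integrals of monotone functions are controlled by the maximal local time, as estimated by Barlow and Yor \cite{BY82}. Theorem \ref{thm:1} may be viewed as a counterpart of that estimate in dimensions where local times do not exist.

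For $T\ge\tau$ we prove the upper bound by chaining, with Bronshtein's entropy estimate \cite{B76} (Section \ref{sec:long}). This does not suffice for $T<\tau$. At $T=1$ the error term produced by chaining is $N^{1-2/d}$, the square of the true order. In Section \ref{sec:short} we use a dichotomy instead. On any ball, a convex function either has substantial Monge--Amp\`ere mass nearby, or is close to a function of fewer variables. The total mass is bounded, and functions of fewer variables gain less from the path. The scheme of the resulting induction is borrowed from the broad--narrow method of Bourgain and Guth \cite{BG11} in harmonic analysis. The lower bound comes from semi-discrete optimal transport (Section \ref{sec:proofs}).

\section{Portfolios as semiconvex functions}\label{sec:prelim}

\subsection{The market}
Let $\mathcal E=\{y\in\R^n:\sum_jy_j=0\}$ and let $\sigma:\R^d\to\mathcal E$ be a linear isomorphism. Define the diffeomorphism $S:\R^d\to\Delta_n$ by $S_j(x)=e^{(\sigma x)_j}/\sum_ke^{(\sigma x)_k}$.

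\begin{assumption}\label{ass}
We have $\mu(t)=S(X(t))$ with
\[
X(t)=X(0)+\int_0^tb(s)\,ds+Z(t),
\]
where $X(0)$ is $\cF_0$-measurable, $Z$ is an $(\cF_t)$-Brownian motion, $b$ is bounded and progressively measurable, and $\sup_t\E|X(t)|^q<\infty$ for every $q$.
\end{assumption}

This covers the stable rank-based models with a common volatility, started in equilibrium \cite{BFK05,PP08}. They are also strongly mixing. The assumption takes the place of the pathwise hypotheses of \cite{W15}.

We always take $h\le16$ and $T\ge1$. We write $x_i=X(t_i)$, $\xi_i=Z(t_{i+1})-Z(t_i)$ and $\E_i=\E[\,\cdot\mid\cF_{t_i}]$. Balls $B(x,r)$ are open. Where measurability is in doubt, expectations of suprema are outer expectations.

Let $P_t$ be convolution with the $N(0,tI)$ density. For nonnegative functions or measures $f$, comparison of kernels gives
\begin{equation}\label{eq:kernel}
P_af\lesssim P_{a'}f\quad(a\le a'\le8a),\qquad|\nabla P_af|\lesssim a^{-1/2}P_{2a}f.
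\end{equation}
By Lemma \ref{lem:density} in the Appendix, for $f\ge0$ and $0<t\le16$,
\begin{equation}\label{eq:density}
\E[f(X(s+t))\mid\cF_s]\lesssim P_{2t}f(X(s)).
\end{equation}
In particular, for all $t>0$ the conditional density of $X(s+t)$ given $\cF_s$ is at most $C(1+t^{-d/2})$.

\subsection{Relative value}
\begin{lemma}\label{lem:wealth}
There are random variables $\kappa_i\ge0$ with $\E\kappa_i^4\lesssim h^4$ such that, for any two sequences $\pi(t_i),\pi'(t_i)$ of portfolio vectors,
\[
\big|\log V_\pi(T)-\log V_{\pi'}(T)-M_\pi(T)+M_{\pi'}(T)\big|\le\sum_{i<N}|\pi(t_i)-\pi'(t_i)|\,\kappa_i.
\]
\end{lemma}
\begin{proof}
Let $y=\sigma(x_{i+1}-x_i)=\sigma\xi_i+O(h)$. The log return of a portfolio vector $p$ is $\log\sum_jp_je^{y_j}$ plus a term free of $p$. Its $j$th partial derivative is $1+y_j-p\cdot y+O(|y|^2e^{C|y|})$. Integrate from $\pi'(t_i)$ to $\pi(t_i)$. The terms that do not depend on $j$ cancel, so we may take $\kappa_i=C(h+|y|^2e^{C|y|})$.
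\end{proof}

The market portfolio belongs to $\FG$ and has value $1$. Taking it as $\pi'$, we get
\begin{equation}\label{eq:easy}
\E\log V^*(T)\le2\,\E\sup_{\pi\in\FG}|M_\pi(T)|+CT,\qquad\E\log V(T)\le CT,
\end{equation}
the latter for every non-anticipating long-only strategy.

\subsection{Generating functions}
\begin{definition}
Let $\cV$ be the set of $1$-Lipschitz functions $v:\R^d\to\R$ such that $u(x)=v(x)+|x|^2/2$ is convex. Put $\partial v(x)=\partial u(x)-x$ and
\[
\mathcal R=\E\sup\Big\{\Big|\sum_{i<N}g_i\cdot\xi_i\Big|:v\in\cV,\ g_i\in\partial v(x_i)\Big\}.
\]
In Sections \ref{sec:long}, \ref{sec:market} and \ref{sec:approx}, $u$ and $u'$ are the convex functions associated with $v$ and $v'$.
\end{definition}

\begin{lemma}\label{lem:embed}
Let $c_0=(1+\|\sigma\|)^{-2}$. If $\Phi$ generates $\pi$, then
\[
v(x)=-c_0\Big(\log\Phi(S(x))+\log\sum_je^{(\sigma x)_j}\Big)
\]
belongs to $\cV$, and $g(x)=-c_0\sigma^{\top}\pi(S(x))\in\partial v(x)$. Hence $\E\sup_\pi|M_\pi(T)|\lesssim\mathcal R$.
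\end{lemma}
\begin{proof}
Let $y=\sigma(x'-x)$ and $p=\pi(S(x))$. By \eqref{eq:fg} and Hoeffding's lemma,
\[
v(x')-v(x)\ge-c_0\log\sum_jp_je^{y_j}\ge g(x)\cdot(x'-x)-\tfrac12|x'-x|^2.
\]
So $u$ has a supporting plane at every point. Since $|g|\le1$, $v$ is $1$-Lipschitz.
\end{proof}

For a convex function $u$ on $\R^k$, put $\omega_u(x,r)=\operatorname{diam}\partial u(B(x,r))$. Its \emph{Monge--Amp\`ere measure} $\MA_u(A)=|\partial u(A)|$ is a Borel measure \cite[Chapter 1]{G01}.

\begin{lemma}\label{lem:convex}
Let $u,u'$ be convex on $\R^k$.
\begin{itemize}
\item[(i)] If $u$ has polynomial growth, then $\omega_u(x,r)\lesssim rP_{r^2}\Delta u(x)$.
\item[(ii)] If $|u-u'|\le\eta$ on $B(x,2r)$, then every point of $\partial u(B(x,r))$ is within $2\eta/r$ of the closed convex hull of $\partial u'(B(x,2r))$.
\item[(iii)] Let $\omega=\omega_u(x,r)$ and $0<\lambda\le1$. Either there is a unit vector $e$ with $|(g-g')\cdot e|\le\lambda\omega$ for all $g,g'\in\partial u(B(x,r))$, or
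\[
\MA_u(B(x,Cr/\lambda))\gtrsim(\lambda\omega)^k.
\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) We may assume $x=0$ and $u\ge u(0)=0$. For $Y\sim N(0,r^2I)$, integration by parts and convexity give $r^2P_{r^2}\Delta u(0)=\E[Y\cdot\nabla u(Y)]\ge\E u(Y)$. If $g\in\partial u(B(0,r))$, then $u(y)\ge(g\cdot y-|g|r)_+$, so $\E u(Y)\gtrsim r|g|$.

(ii) Let $z\in B(x,r)$, $g\in\partial u(z)$, $|e|=1$ and $g'\in\partial u'(z+re)$. Then
\[
r\,g\cdot e\le u(z+re)-u(z)\le u'(z+re)-u'(z)+2\eta\le r\,g'\cdot e+2\eta.
\]

(iii) If the first alternative fails, then by John's theorem the closed convex hull $\Omega$ of $\partial u(B(x,r))$ contains a closed ball with center $\bar g$ and radius $2a$, where $a=c\lambda\omega$. For $z'\in B(x,r)$, $g\in\partial u(z')$ and $g_0\in\partial u(x)$, two subgradient inequalities give
\[
u(z)\ge u(x)+g_0\cdot(z'-x)+g\cdot(z-z')\ge u(x)+g\cdot(z-x)-\omega r.
\]
The resulting bound extends to all $g\in\Omega$. So if $|g-\bar g|\le a$, then
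\[
u(z)-u(x)-g\cdot(z-x)\ge a|z-x|-\omega r .
\]
The left side therefore attains its minimum within distance $\omega r/a$ of $x$, and $g$ is a subgradient at that point.
\end{proof}

\section{Long horizons}\label{sec:long}
In this section $T\ge\tau(h)$. Equivalently, $N^{-2/d}\le h$, or $N^{1-2/d}=\rho^2T\le T$. For $v\in\cV$ let
\[
H_tv=P_t\Delta u=\Delta P_tv+d\ge0,\qquad\Gamma=\E\sup_{v\in\cV}h\sum_{i<N}H_hv(x_i).
\]
Then $dT\le\Gamma<\infty$. Since $P_t\cV\subset\cV$, replacing $H_h$ by $H_t$ for a fixed $t\ge h$ does not increase $\Gamma$. We will also use
\[
\Lambda_i(v)=\frac12\int_h^{2h}H_av(x_i)\,da=(P_{2h}v-P_hv)(x_i)+\frac{dh}2.
\]
By \eqref{eq:kernel}, $hH_hv(x_i)\lesssim\Lambda_i(v)\lesssim hH_{2h}v(x_i)$.

\subsection{Chaining}
We use Bronshtein's theorem \cite{B76}: on a cube in $\R^d$, a uniformly bounded and uniformly Lipschitz family of convex functions has an $\eta$-net in the uniform norm with at most $\exp(C\eta^{-d/2})$ elements.

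\begin{lemma}\label{lem:chain}
Let $(\mathcal G_i)$ be a filtration, and let $\ell_i$ be finitely many random signed measures on $\R^d$. Suppose $\ell_i$ is $\mathcal G_{i+1}$-measurable, has total mass $0$ and has total variation at most $2$. Let $q=4d(d+2)$, and suppose $m,A>0$ satisfy
\begin{itemize}
\item[(a)] $\E\sum_i\int(1+|y|)^q\,|\ell_i|(dy)\le m$;
\item[(b)] for all $\eta\ge m^{-2/d}$,
\[
\E\sup_{v,v'\in\cV,\ \|v-v'\|_\infty\le\eta}\ \sum_i\E[\ell_i(v-v')^2\mid\mathcal G_i]\le A\eta\,(\eta m^{2/d})^{1/4}.
\]
\end{itemize}
Then $\mathcal M(v)=\sum_i(\ell_i(v)-\E[\ell_i(v)\mid\mathcal G_i])$ satisfies
\[
\E\sup_{v\in\cV}|\mathcal M(v)|\lesssim(Am^{1-2/d})^{1/2}+m^{1-2/d}.
\]
\end{lemma}
\begin{proof}
We may assume $v(0)=0$. For $z\in\mathbb Z^d$, let $\mathcal K_z$ consist of the elements of $\cV$ that vanish outside $Q_z=z+[-1,1]^d$. They are bounded by $1$. Let $(\chi_z)$ be a smooth partition of unity made of translates of one function, with $\chi_z$ supported in $Q_z$. By the product rule, $\chi_zv\in C(1+|z|)\mathcal K_z$. Hence
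\begin{equation}\label{eq:local}
\sup_{\cV}|\mathcal M|\lesssim\sum_z(1+|z|)\sup_{\mathcal K_z}|\mathcal M|.
\end{equation}

Fix $z$ and put $m_z=m(1+|z|)^{-q}$, so that $\E\sum_i|\ell_i|(Q_z)\lesssim m_z$. Let $\eta_z$ be the least element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min(1,m_z^{-2/d})$. For dyadic $\eta\in[\eta_z,1]$ take an $\eta$-net of $\mathcal K_z$ from Bronshtein's theorem, using $\{0\}$ for $\eta=1$. Write $v\in\mathcal K_z$ as a sum of differences of approximations from successive nets, plus a remainder of norm at most $\eta_z$. The remainders contribute at most $C\eta_zm_z\lesssim m_z^{1-2/d}$ to $\E\sup|\mathcal M|$.

At level $\eta$ there are at most $\exp(C\eta^{-d/2})$ differences $f$, and $\|f\|_\infty\le3\eta$. The increments of $\mathcal M(f)$ are bounded by $12\eta$. So, as in \cite{F75},
\[
\E\exp\Big(\lambda\mathcal M(f)-\lambda^2\sum_i\E[\ell_i(f)^2\mid\mathcal G_i]\Big)\le1\qquad\text{for }|\lambda|\le\frac1{12\eta}.
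\]
Summing over $f$, taking logarithms, using (b) and optimizing $\lambda$, we get
\[
\E\max_f|\mathcal M(f)|\lesssim\big(A\eta^{1-d/2}(\eta m^{2/d})^{1/4}\big)^{1/2}+\eta^{1-d/2}.
\]
Since $d\ge3$, the first term is at most $(Am^{1-2/d})^{1/2}(\eta m^{2/d})^{-1/8}$. The levels that occur satisfy $\eta\ge m_z^{-2/d}$. Summing over them gives
\[
\E\sup_{\mathcal K_z}|\mathcal M|\lesssim(1+|z|)^{-d-2}\big((Am^{1-2/d})^{1/2}+m^{1-2/d}\big),
\]
and \eqref{eq:local} finishes the proof.
\end{proof}

The next lemma supplies condition (b). Convexity makes the variance linear in $\eta$, up to logarithms.

\begin{lemma}\label{lem:variance}
Let $N^{-2/d}\le s^2\le h$ and $m\ge N$. For a function $f$ put
\[
D_f(x)=\E\big(f(Y+sG)-f(Y)\big)^2,
\]
where $Y\sim N(x,2hI)$ and $G\sim N(0,I)$ are independent. Then for $\eta\ge m^{-2/d}$,
\[
\E\sup_{v,v'\in\cV,\ \|v-v'\|_\infty\le\eta}\ \sum_{i<N}D_{v-v'}(x_i)\lesssim\frac{s^2}h\,\Gamma\,\eta\,(\eta m^{2/d})^{1/4}.
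\]
\end{lemma}
\begin{proof}
Let $f=v-v'$ and $\Theta=\Delta u+\Delta u'$, so that $|\Delta f|\le\Theta$ as measures. Let $r_j=2^js$, and let $J\ge0$ be minimal with $r_J^2\ge\eta$. Write $f=f_0+\dots+f_J+f_*$, where
\[
f_0=f-P_{s^2}f,\qquad f_j=P_{r_{j-1}^2}f-P_{r_j^2}f\quad(j\ge1),\qquad f_*=P_{r_J^2}f.
\]
We have $|f_0|\le2\eta$ and $|f_0|\le\frac12\int_0^{s^2}P_a\Theta\,da$. Multiplying these bounds gives $D_{f_0}\lesssim s^2\eta P_{4h}\Theta$.

For $j\ge1$, \eqref{eq:kernel} gives both $|\nabla f_j|\lesssim\eta/r_j$ and $|\nabla f_j|\lesssim r_jP_{2r_j^2}\Theta$. Hence $|\nabla f_j|^2\lesssim\eta P_{2r_j^2}\Theta$. Also $|\nabla f_*|^2\lesssim\eta^2/r_J^2\le\eta$. For smooth $\varphi$,
\[
D_\varphi(x)\le s^2\int_0^1\E\big[|G|^2|\nabla\varphi(Y+\theta sG)|^2\big]d\theta\lesssim s^2P_{6h}|\nabla\varphi|^2(x),
\]
because $|y|^2e^{-|y|^2/2}\lesssim e^{-|y|^2/8}$. By the Cauchy--Schwarz inequality,
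\[
D_f\lesssim(J+2)s^2\eta\Big(1+P_{4h}\Theta+\sum_{j=1}^JP_{6h+2r_j^2}\Theta\Big).
\]
Since $P_t\Theta=H_tv+H_tv'$, the expectation in the lemma is at most $C(J+2)^2s^2\eta\Gamma/h$. Finally $s^{-2}\le m^{2/d}$, so $(J+2)^2\lesssim(\eta m^{2/d})^{1/4}$.
\end{proof}

\subsection{The upper bound}
\begin{proposition}\label{prop:long}
If $T\ge\tau(h)$, then $\Gamma\lesssim T$ and $\mathcal R\lesssim T\rho$.
\end{proposition}
\begin{proof}
First take $\ell_i(v)=P_hv(x_i+\xi_i)-P_hv(x_i)$, so that $\E_i\ell_i(v)=\Lambda_i(v)-dh/2$. As $P_hv$ is $1$-Lipschitz and $x_{i+1}=x_i+\xi_i+O(h)$, telescoping gives
\[
\sum_i\ell_i(v)\le|x_N-x_0|+CT.
\]
By Jensen's inequality, $\E_i\ell_i(f)^2\lesssim D_f(x_i)$ with $s^2=h$. So Lemma \ref{lem:chain} applies with $m=CN$ and $A=C\Gamma$, and
\[
\Gamma\lesssim T+(\Gamma N^{1-2/d})^{1/2}+N^{1-2/d}\lesssim T+(\Gamma T)^{1/2}.
\]
Since $\Gamma$ is finite, $\Gamma\lesssim T$.

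Next fix a sign and take $\ell_i(v)=v(x_i\pm\rho\xi_i)-v(x_i)$. For $g_i\in\partial v(x_i)$ we have
\begin{equation}\label{eq:quotient}
\pm g_i\cdot\xi_i\le\rho^{-1}\ell_i(v)+\tfrac12\rho|\xi_i|^2.
\end{equation}
Let $s=\rho\sqrt h=N^{-1/d}$. For $i\ge1$, \eqref{eq:density} gives $\E_{i-1}\ell_i(f)^2\lesssim D_f(x_{i-1})$ and
\[
\E_{i-1}\ell_i(v)\le\frac12\E_{i-1}\int_0^{s^2}H_av(x_i)\,da\lesssim s^2H_{3h}v(x_{i-1}).
\]
Apply Lemma \ref{lem:chain} separately to the odd and the even $i\ge1$, conditioning $\ell_i$ on $\cF_{t_{i-1}}$, with $m=CN$ and $A=C\rho^2T$. Since $N^{1-2/d}=\rho^2T$, we obtain $\E\sup_v\sum_{i\ge1}\ell_i(v)\lesssim\rho^2T$. Now sum \eqref{eq:quotient} over $i\geq1$. The term $i=0$ contributes at most $\E|\xi_0|\lesssim T\rho$.
\end{proof}

In the next section we need a version with random weights and radii.

\begin{lemma}\label{lem:weights}
Let $T\ge\tau(h)$. Let $w_i\ge0$ and $F_i\ge1$ be $\cF_{t_{i+1}}$-measurable, with $\E_i(w_iF_i^2)^6\le1$. Then
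\[
\E\sup_{v\in\cV}\sum_{i<N}w_i\,\omega_u(x_i,F_i\sqrt h)\lesssim T/\sqrt h.
\]
\end{lemma}
\begin{proof}
Put $Y_i=w_iF_i^2$. Lemma \ref{lem:convex}(i), at the radius $2^j\sqrt h$ with $F_i\le2^j<2F_i$, gives
\[
\omega_u(x_i,F_i\sqrt h)\lesssim F_i^2\sqrt h\sum_{j\ge0}2^{-j}H_h\big(P_{(4^j-1)h}v\big)(x_i).
\]
So it suffices to show that $\E\sup_v\sum_iY_i\Lambda_i(v)\lesssim T$.

Fix $a\in\{1,2,4,\dots\}$ and put $p=a^{-6}$, which bounds $\PP(Y_i>a\mid\cF_{t_i})$. Let
\[
\ell_i(v)=1_{\{Y_i>a\}}(P_{2h}v-P_hv)(x_i).
\]
If $\|v-v'\|_\infty\le\eta$, then $\E_i\ell_i(v-v')^2\le2p\eta(\Lambda_i(v)+\Lambda_i(v'))$. Lemma \ref{lem:chain}, with $m=CpN$ and $A=CpT$, gives
\[
\E\sup_v\sum_i1_{\{Y_i>a\}}\Lambda_i(v)\lesssim pT+\big(pT(pN)^{1-2/d}\big)^{1/2}+(pN)^{1-2/d}\lesssim a^{-2}T.
\]
We conclude by using $Y_i\le1+\sum_aa1_{\{Y_i>a\}}$ and $\Gamma\lesssim T$.
\end{proof}

\section{Short horizons}\label{sec:short}
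We now show that $\mathcal R\lesssim T\rho$ also when $T\le\tau$. The main part of the argument is deterministic.

\subsection{Regular paths}
A \emph{block of level $l$} is a set of integers $\{a4^l,\dots,(a+1)4^l-1\}$. For a sequence $(y_i)$ and a block $I$ we write $y_I=y_{\min I}$.

\begin{definition}
Let $F\ge1$. A sequence in a Euclidean space, indexed by a block, is \emph{$F$-regular} if the following hold for each sub-block $I$, of level $m$ say, and each $l\le m$. Here $I'$ ranges over the blocks of level $l$ in $I$.
\begin{itemize}
\item[(R1)] $|y_{I'}-y_I|\le F2^m$ for all $I'$.
\item[(R2)] If $\Pi$ is an orthogonal projection of rank $k\in\{1,2\}$ and $B$ is a ball of radius $2^l$, then $\Pi y_{I'}\in B$ for at most $F2^{(2-k)(m-l)}$ blocks $I'$.
\end{itemize}
\end{definition}

Regularity is preserved by increasing $F$, by restriction to a sub-block, and by orthogonal projection onto a subspace. It is also preserved by passing to the coarser sequence $(2^{-l}y_{I'})$ indexed by the blocks of level $l$. Put
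\[
\beta_1=1,\qquad\beta_k=2-\frac2k\quad(k\ge2).
\]

\begin{proposition}\label{prop:det}
For $k\ge1$ and $\delta>0$ there is $A$ with the following property. If $(y_i)$ is an $F$-regular sequence in $\R^k$ indexed by a block of level $L$, and $u$ is convex and $1$-Lipschitz on $\R^k$, then
\[
\sum_i\omega_u(y_i,F)\le AF^A2^{(\beta_k+\delta)L}.
\]
\end{proposition}

We prove this by induction on $k$, using the next lemma. The same lemma will then be used to remove the loss $\delta$ in dimension $d$.

\subsection{Induction on scales}
Consider levels $0=l_0<\dots<l_J$ with gaps at least $2$, and put $K_j=2^{l_j-l_{j-1}}$. Let $(y_i)$ be a sequence in $\R^k$ indexed by finitely many blocks of level $l_J$. Suppose it is $F_I$-regular on each block $I$ of level at most $l_J$, where $F_{I'}\le F_I$ whenever $I'\subset I$. We write $F_i$ for $F_{\{i\}}$.

\begin{lemma}\label{lem:scales}
Let $k\ge2$ and $\delta>0$. Assume Proposition \ref{prop:det} in dimension $k-1$, and put $\beta=\beta_{k-1}+\delta$. There is $A=A(k,\delta)\ge1$ such that, for every convex $u$ on $\R^k$,
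\begin{equation}\label{eq:scales}
\begin{split}
\sum_iF_i\,\omega_u(y_i,2F_i)\le{}&\sum_{I\text{ of level }l_J}w_I\,\omega_u(y_I,2F_I2^{l_J})\\
&+\sum_{j=1}^JK_j^4\sum_{I\text{ of level }l_j}w_I\,\MA_u(B_I)^{1/k}.
\end{split}
\end{equation}
Here, for $I$ of level $l_j$,
\[
w_I=(AF_I^A)^{j+1}2^{\beta l_j},\qquad B_I=B(y_I,AF_IK_j^22^{l_j}).
\]
\end{lemma}
\begin{proof}
We first treat one step. Let $y_0,\dots,y_{K^2-1}$ be $F$-regular, where $K\ge4$ is a power of $2$. Put $B=B(y_0,2FK)$ and $\omega=\omega_u(y_0,2FK)$. By (R1), $B$ contains all the balls $B(y_i,4F)$. We claim that
\begin{equation}\label{eq:step}
\sum_i\omega_u(y_i,2F)\le AF^AK^\beta\omega+AK^4\MA_u\big(B(y_0,AFK^3)\big)^{1/k}.
\end{equation}
Apply Lemma \ref{lem:convex}(iii) to $B$ with $\lambda=K^{-2}$. In the second alternative $\omega\lesssim K^2\MA_u(B(y_0,CFK^3))^{1/k}$. The left side of \eqref{eq:step} is at most $K^2\omega$, so the claim holds.

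In the first alternative, subtract a linear function so that $0\in\partial u(y_0)$. All subgradients $g$ on $B$ then satisfy $|g|\le\omega$ and $|g\cdot e|\le K^{-2}\omega$. Let $\Pi$ be the projection onto $e^\perp$, and put $\tilde u(z)=u(y_0+\Pi(z-y_0))$. Then $|u-\tilde u|\le2F\omega/K$ on $B$, and Lemma \ref{lem:convex}(ii) gives
\[
\omega_u(y_i,2F)\le\omega_{\tilde u}(y_i,4F)+4\omega/K.
\]
On $B$, the function $\tilde u$ agrees with an $\omega$-Lipschitz convex function of the $k-1$ variables $\Pi z$, defined on all of $e^\perp$. Apply Proposition \ref{prop:det} to it and to the $4F$-regular sequence $(\Pi y_i)$. The left side of \eqref{eq:step} is at most $CF^CK^\beta\omega+4K\omega$. Since $\beta\ge1$, this proves the claim.

Now let $\Sigma_j=\sum_Iw_I\omega_u(y_I,2F_I2^{l_j})$, summed over the blocks of level $l_j$. The left side of \eqref{eq:scales} is at most $\Sigma_0$. For each $I$ of level $l_j$, bound the $F_{I'}$ of its sub-blocks $I'$ of level $l_{j-1}$ by $F_I$. Then apply \eqref{eq:step} to the sequence $(2^{-l_{j-1}}y_{I'})$ and the function $2^{-l_{j-1}}u(2^{l_{j-1}}\,\cdot\,)$. This rescaling does not change subgradients, so
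\[
\Sigma_{j-1}\le\Sigma_j+K_j^4\sum_{I\text{ of level }l_j}w_I\MA_u(B_I)^{1/k}.
\]
Summing over $j$ gives \eqref{eq:scales}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Let $k=1$. The measure $u''$ has mass at most $2$, and $\omega_u(y_i,F)\le u''(B(y_i,F))$. By (R2), each point lies in at most $CF^22^L$ of these intervals. This proves the case $k=1$.

Let $k\ge2$. We may assume $\delta<1$ and $L\ge2$. Put $D=\max(2,\lceil\delta L\rceil)$, and choose levels ending at $l_J=L$ with gaps between $D$ and $2D$. Then $J\le1/\delta$ and $K_j\lesssim2^{2\delta L}$. Use \eqref{eq:scales} with $F_I\equiv F$. Since $\beta_{k-1}\le\beta_k$, we have $w_I\lesssim F^C2^{(\beta_k+\delta)l_j}$ at level $l_j$, where the constants now depend on $\delta$.

The first sum in \eqref{eq:scales} has a single term, and $\omega_u\le2$. At level $l_j$ there are $4^{L-l_j}$ balls $B_I$. By (R2) with a projection of rank $2$, each point lies in at most $CF^3K_j^4$ of them. As $\MA_u(\R^k)\lesssim1$, H\"older's inequality gives
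\[
\sum_I\MA_u(B_I)^{1/k}\lesssim F^3K_j^4\,2^{\beta_k(L-l_j)}.
\]
The right side of \eqref{eq:scales} is therefore at most $CF^C2^{(\beta_k+17\delta)L}$. Since $\delta$ is arbitrary, the proposition follows.
\end{proof}

\subsection{Application to the market}\label{sec:market}
Because $d\ge3$, we have the strict inequality $\beta_{d-1}<\beta_d$. This gap absorbs all the losses in Lemma \ref{lem:scales}.

\begin{proposition}\label{prop:short}
If $1\le T\le\tau(h)$, then $\mathcal R\lesssim T\rho$.
\end{proposition}
\begin{proof}
Let $\varepsilon=\sqrt h$, so that $\varepsilon\le T^{-1/(d-2)}$. Let $L\ge0$ be the least even integer with $r_*:=2^L\varepsilon\ge T^{-1/(d-2)}$. Then
\[
r_*\le4,\qquad Tr_*^{d-2}\asymp1,\qquad T\ge\tau(r_*^2).
\]
For a block $I$ of level $l\le L$, let $F_I$ be the least $F\ge1$ such that $y_i=x_i/\varepsilon$ is $F$-regular on $I$ and $|y_{i+1}-y_i|\le F$ for $i\in I$. It is known at time $t_{\max I+1}$. Write $\|\cdot\|_{q,I}$ for the $L^q$ norm conditional on $\cF_{t_{\min I}}$. Lemma \ref{lem:regular} in the Appendix shows that
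\begin{equation}\label{eq:F}
\|F_I\|_{q,I}\lesssim(1+l)(q+l),\qquad\text{uniformly in }q\ge1.
\end{equation}

\emph{Step 1: reduction.} Let $g_i\in\partial v(x_i)$ and $\zeta_i=x_{i+1}-x_i$. By convexity of $u$,
\[
0\le v(x_{i+1})-v(x_i)-g_i\cdot\zeta_i+\tfrac12|\zeta_i|^2\le\varepsilon F_i\,\omega_u(x_i,2F_i\varepsilon).
\]
Sum over $i$ and use $\zeta_i=\xi_i+O(h)$. Since $T\le T\rho=\varepsilon N^{1-1/d}$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\sup_{v\in\cV}\sum_{i<N}F_i\,\omega_u(x_i,2F_i\varepsilon)\lesssim N^{1-1/d}.
\end{equation}
The terms are nonnegative. So, keeping $L$ fixed, we may increase $T$ by a factor of at most $17$ to make it a multiple of $r_*^2$.

\emph{Step 2: choice of levels.} Let $\delta=(\beta_d-\beta_{d-1})/20$ and $\beta=\beta_{d-1}+\delta$. Starting from $l_J=L$, define $l_{j-1}=l_j-2\lceil\delta l_j/2\rceil$ until $0$ is reached. The gaps are at least $2$, and
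\[
K_j\le4\cdot2^{\delta l_j},\qquad j\lesssim\log(2+l_j).
\]
For $I$ of level $l=l_j$ and fixed $q$, \eqref{eq:F} bounds $\|(AF_I^A)^{j+1}\|_{q,I}$ by $\exp(C\log^2(2+l))$. Hence, for each fixed $q$,
\begin{equation}\label{eq:moments}
\|F_I\|_{q,I}\lesssim2^{\delta l},\qquad\|w_I\|_{q,I}\lesssim2^{(\beta+\delta)l}.
\end{equation}
Apply Lemma \ref{lem:scales} with $k=d$ to $(y_i)$ and $\varepsilon^{-1}u(\varepsilon\,\cdot\,)$, and return to the original units. The weights and balls in \eqref{eq:scales} do not depend on $v$.

\emph{Step 3: the top level.} We have $T\ge\tau(r_*^2)$, so Lemma \ref{lem:weights} applies with the trading interval $r_*^2$. Together with \eqref{eq:moments} it gives
\[
\E\sup_v\sum_{I\text{ of level }L}w_I\,\omega_u(x_I,2F_Ir_*)\lesssim2^{(\beta+3\delta)L}\,\frac T{r_*}.
\]
Since $T/r_*\asymp(T/r_*^2)^{1-1/d}=N^{1-1/d}2^{-\beta_dL}$, this is at most $CN^{1-1/d}$.

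\emph{Step 4: the Monge--Amp\`ere terms.} Fix $l=l_j$ with $j\ge1$, and put $r=2^l\varepsilon\le r_*$. There are $N_l=N4^{-l}$ blocks of level $l$. Their balls are $B_I=B(x_I,a_Ir)$, where $a_I=AF_IK_j^2$ satisfies $\|a_I\|_{q,I}\lesssim2^{3\delta l}$.

Since $\partial u(B(0,R))\subset B(0,R+1)$ for every $R$, the measure
\[
\nu(dy)=(1+|y|)^{-d-1}\MA_u(dy)
\]
has mass at most $C$, uniformly in $v$. Let $D_I$ be the number of blocks $I'$ of level $l$ whose balls meet $B_I$. Then $\sum_I\nu(B_I)/D_I\le\nu(\R^d)$. Put $\tilde w_I=w_I(1+|x_I|+a_Ir)^{(d+1)/d}$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sup_v\sum_Iw_I\MA_u(B_I)^{1/d}\lesssim\Big(\sum_ID_I\Big)^{\frac1d}\Big(\sum_I\tilde w_I^{\,d/(d-2)}\Big)^{\frac{d-2}d}.
\end{equation}
By \eqref{eq:moments} and Assumption \ref{ass}, the $L^q$ norm of $\tilde w_I$ is at most $C2^{(\beta+5\delta)l}$.

To estimate $D_I$, note that
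\[
1_{\{B_I\cap B_{I'}\ne\emptyset\}}\lesssim(a_Ia_{I'})^{d+1}\big(1+|x_I-x_{I'}|/r\big)^{-d-1}.
\]
Suppose $I$ precedes $I'$, with $g\ge1$ blocks between them. Condition first on the start of $I'$, which removes $a_{I'}$. Then condition on the end of $I$, where the density of $x_{I'}$ is at most $C(1+(gr^2)^{-d/2})$. We find
\[
\PP(B_I\cap B_{I'}\ne\emptyset)\lesssim2^{6(d+1)\delta l}(r^d+g^{-d/2}).
\]
Since $d\ge3$ and $N_lr^d=Tr^{d-2}\lesssim1$, it follows that $\E\sum_ID_I\lesssim N_l2^{6(d+1)\delta l}$.

Take expectations in \eqref{eq:holder}, using H\"older's inequality again, and multiply by $K_j^4\lesssim2^{4\delta l}$. The contribution of level $l$ to \eqref{eq:goal} is at most
\[
CN_l^{1-1/d}2^{(\beta+17\delta)l}=CN^{1-1/d}2^{(\beta_{d-1}+18\delta-\beta_d)l}=CN^{1-1/d}2^{-2\delta l}.
\]
This is summable in $l$, which proves \eqref{eq:goal}.
\end{proof}

\section{Universality and the Glivenko--Cantelli property}\label{sec:proofs}

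\subsection{The lower bound}
Wong \cite[Remark 4.8]{W15} points out that portfolios with the same generating function may perform differently over a finite horizon. We show that this effect already has the full order $T\rho$.

\begin{proposition}\label{prop:lower}
There are $h_0,c>0$ such that, for $h\le h_0$ and $T\ge1$, the following holds with probability at least $\frac12$. There exist $\pi^+,\pi^-\in\FG$, generated by the same $\Phi:\Delta_n\to[2,4]$ and differing at only finitely many points, such that $\|\pi^+-\pi^-\|_\infty\lesssim N^{-1/d}$ and
\[
\log V_{\pi^+}(T)-\log V_{\pi^-}(T)\ge cT\rho.
\]
\end{proposition}
\begin{proof}
The points $p_i=\mu(t_i)$ are almost surely distinct. Let $\mathcal I$ be the set of even $i\le N-2$, let $m=|\mathcal I|\asymp N$, and let $\mathbb B$ be the closed unit ball of $\mathcal E$. By the existence theorem for semi-discrete optimal transport \cite{AHA98}, there are numbers $\psi_i$ such that the convex sets
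\[
C_i=\{g\in\mathbb B:g\cdot p_i-\psi_i\ge g\cdot p_j-\psi_j\text{ for all }j\in\mathcal I\},\qquad i\in\mathcal I,
\]
all have volume $|\mathbb B|/m$. Each $C_i$ therefore contains points $g_i,g_i'$ with $g_i-g_i'=m^{-1/d}e_i$ and $|e_i|=1$. We choose them as measurable functions of $(p_j)_{j\in\mathcal I}$.

The function
\[
\varphi(p)=\max_{g\in\mathbb B}\min_{j\in\mathcal I}\big(g\cdot(p-p_j)+\psi_j\big)
\]
is convex and $1$-Lipschitz, and $C_i\subset\partial\varphi(p_i)$. Put $\Phi=3+\varphi(\bar e)-\varphi$, where $\bar e$ is the barycenter. Then $2\le\Phi\le4$. For any Borel selection $g(p)\in\partial\varphi(p)\cap\mathcal E$, define $\pi$ by
\[
\pi(p)\cdot\frac qp=1-\frac{g(p)\cdot(q-p)}{\Phi(p)},\qquad q\in\overline\Delta_n.
\]
The right side lies in $[\frac14,2]$ and is at least $\Phi(q)/\Phi(p)$, so $\pi$ is a portfolio generated by $\Phi$. At each $p_i$ with $i\in\mathcal I$, let $\pi^+$ use whichever of $g_i,g_i'$ gives the larger return in period $i$, and let $\pi^-$ use the other. Elsewhere let them agree. Then
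\begin{equation}\label{eq:gap}
\log V_{\pi^+}(T)-\log V_{\pi^-}(T)\ge\frac{m^{-1/d}}8\sum_{i\in\mathcal I}|e_i\cdot(p_{i+1}-p_i)|.
\end{equation}

Call $i\in\mathcal I$ \emph{central} if $|x_i|,|x_{i+2}|\le R_0$. By Markov's inequality, for a large constant $R_0$ at least $m/2$ indices are central with probability at least $\frac78$.

Let $\mathbb Q$ be the law of Brownian motion with the same initial distribution as $X$. Under $\mathbb Q$, given the points with even indices, the $x_{i+1}$ with $i\in\mathcal I$ are independent with laws $N(\bar x_i,\frac h2I)$, where $\bar x_i=\frac12(x_i+x_{i+2})$. The function $e_i\cdot S$ has bounded second derivatives, and for central $i$ its gradient at $\bar x_i$ has norm bounded below. So for small $h$ and a small constant $c'$, each central $i$ satisfies
\begin{equation}\label{eq:success}
|e_i\cdot(p_{i+1}-p_i)|\ge c'\sqrt h
\end{equation}
with conditional probability at least $\frac12$, independently of the others.

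Let $\mathcal A$ be the event that at least $m/2$ indices are central but fewer than $m/8$ satisfy \eqref{eq:success}. Hoeffding's inequality gives $\mathbb Q(\mathcal A)\le e^{-c''m}$. By Girsanov's theorem, the law of $X$ on $[0,T]$ has relative entropy at most $CT$ with respect to $\mathbb Q$. The entropy inequality gives
\[
\PP(\mathcal A)\le\frac{CT+\log2}{c''m}\lesssim h.
\]
So for small $h$, with probability at least $\frac12$, the right side of \eqref{eq:gap} is at least a constant times $\sqrt h\,m^{1-1/d}\asymp T\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The upper bound follows from Lemma \ref{lem:embed} and Propositions \ref{prop:long} and \ref{prop:short}. Proposition \ref{prop:lower} and Lemma \ref{lem:wealth} give
\[
2\,\E\sup_\pi|M_\pi(T)|\ge\tfrac c2T\rho-CTN^{-1/d}=\big(\tfrac c2-C\sqrt h\big)T\rho,
\]
which is the lower bound for small $h$.
\end{proof}

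\subsection{Finite approximation and the main theorem}\label{sec:approx}
Let $\pi_k$ be the portfolios in \eqref{eq:cover}, with generating functions $\Phi_k\in\mathcal C_0$.

\begin{lemma}\label{lem:finite}
For each $r\in(0,1)$ there are an integer $K$ and a deterministic map $k:\FG\to\{1,\dots,K\}$ such that, whenever $h\le r^2$ and $T\ge\tau(h)$,
\[
\frac1T\,\E\sup_{\pi\in\FG}\big|\log V_\pi(T)-\log V_{\pi_{k(\pi)}}(T)\big|\lesssim\rho+\sqrt r.
\]
The implicit constant does not depend on $r$.
\end{lemma}
\begin{proof}
By compactness of $\mathcal C_0$, there is $K$ such that every $\Phi\in\mathcal C_0$ satisfies $|\log\Phi-\log\Phi_k|\le r^2$ on $S(B(0,2+1/r))$ for some $k\le K$. This defines $k=k(\pi)$. Let $v$ correspond to $\pi$ as in Lemma \ref{lem:embed}. The map $\sigma^\top$ is injective on $\mathcal E$, so Lemma \ref{lem:convex}(i) and (ii) give
\[
|\pi-\pi_k|(S(x))\lesssim\omega_u(x,2r)+r\lesssim rH_{4r^2}v(x)+r,\qquad|x|\le1/r.
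\]
Also $\PP(|x_i|>1/r)\lesssim r$. Since $\Gamma\lesssim T$, we get
\[
\E\sup_\pi\sum_{i<N}|\pi-\pi_{k(\pi)}|(\mu(t_i))\lesssim Nr.
\]
By the Cauchy--Schwarz inequality, the error term in Lemma \ref{lem:wealth} has expected supremum at most $C(Nr)^{1/2}(Nh^2)^{1/2}=CT\sqrt r$. The martingale terms are bounded by Proposition \ref{prop:long}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
(i) The upper bound follows from \eqref{eq:easy} and Theorem \ref{thm:1}, as $\rho\ge1$. We always have $V^*(T)\ge1$. In Proposition \ref{prop:lower}, \eqref{eq:fg} gives $V_{\pi^-}(T)\ge\Phi(\mu(T))/\Phi(\mu(0))\ge\frac12$. Hence $\E\log V^*(T)\ge\frac12(cT\rho-\log2)$. Since $T\rho\ge\tau^{1/d}$, this is of order $T\rho$ once $h_0$ is small enough.

(ii) Since $\widehat V(T)\ge\lambda_kV_{\pi_k}(T)$ for every $k$, Lemma \ref{lem:finite} gives
\[
0\le\frac1T\E\log\frac{V^*(T)}{\widehat V(T)}\lesssim\rho+\sqrt r+\frac1T\max_{k\le K}\log\frac1{\lambda_k}.
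\]
If $T/\tau\to\infty$, then $\rho\to0$ and $T\to\infty$. Letting $r\to0$ proves the first statement. If $T/\tau\to0$, then $\rho\to\infty$, and the second statement follows from (i) and \eqref{eq:easy}.

(iii) Put $G_\pi=\frac1T\log V_\pi(T)$. By stationarity, $\E G_\pi=W_h(\pi)$. Suppose $T/\tau\to\infty$, and fix $\pi$. Split the periods into groups of $\lceil1/h\rceil$ consecutive ones, the last possibly shorter. By Lemma \ref{lem:wealth}, the log returns of $\pi$ over these groups have fourth moments bounded uniformly in $h$. Davydov's inequality \cite{D68} bounds the covariance of two of them by $C\alpha(j)^{1/2}$, where $j$ is the number of groups between them and $\alpha$ is the mixing coefficient of $X$. Hence $\operatorname{Var}G_\pi\to0$. Now
\[
\E\sup_\pi|G_\pi-\E G_\pi|\le\sum_{k\le K}\E|G_{\pi_k}-\E G_{\pi_k}|+2\,\E\sup_\pi|G_\pi-G_{\pi_{k(\pi)}}|.
\]
By Lemma \ref{lem:finite} the upper limit is at most $C\sqrt r$, and $r$ is arbitrary.

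Conversely, by stationarity and \eqref{eq:density}, $\mu(0)$ has a density. So two portfolio maps that differ at finitely many points have the same growth rate $W_h$. By Proposition \ref{prop:lower},
\[
\PP\Big(\sup_\pi|G_\pi-W_h(\pi)|\ge\tfrac12c\rho\Big)\ge\tfrac12.
\]
Convergence in probability therefore forces $\rho\to0$, that is, $T/\tau\to\infty$.
\end{proof}

\section{Conclusion and further problems}
With four or more stocks, the functionally generated portfolios can be learned once the market path has filled the simplex at the resolution of a single trade. On much shorter horizons the best portfolio in hindsight owes almost all of its log wealth to noise, and Theorem \ref{thm:2}(i) gives the amount.

Our upper bound does not cover three stocks. When $d=2$ the sums in Lemma \ref{lem:chain} are no longer geometric, and the gap between $\beta_{d-1}$ and $\beta_d$ closes. The analogy with planar matching \cite{AKT84} suggests the following.

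\begin{problem}
For $n=3$, is the waiting time of order $\log(1/h)$, and is $\E\log V^*(1)$ of order $\sqrt{\log(1/h)}$?
\end{problem}

Theorem \ref{thm:2}(iii) settles the Glivenko--Cantelli property when $T/\tau$ tends to a constant, but (ii) does not settle universality there. The answer may depend on whether the optimal generating function is strictly concave.

\begin{problem}
Determine the limit of $\frac1T\E\log(V^*(T)/\widehat V(T))$ when $T/\tau$ tends to a positive constant. Extend the results to state-dependent volatility.
\end{problem}

\appendix
\section{}
We prove the two estimates on $X$ that were used above. Both arguments are standard.

\begin{lemma}\label{lem:density}
The bound \eqref{eq:density} holds.
\end{lemma}
\begin{proof}
We may assume that $f$ is bounded. For $0\le a\le t$ put
\[
\phi(a)=\E[P_{2(t-a)}f(X(s+a))\mid\cF_s].
\]
Apply It\^o's formula to $a'\mapsto P_{a-a'}P_{2(t-a)}f(X(s+a'))$ on $[0,a]$. Only the drift $b$ contributes to the conditional mean, and \eqref{eq:kernel} gives
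\[
\phi(a)\le CP_{2t}f(X(s))+C\int_0^a(a-a')^{-1/2}\phi(a')\,da'.
\]
Since $\phi$ is bounded, iterating this inequality gives $\phi(t)\lesssim P_{2t}f(X(s))$.
\end{proof}

\begin{lemma}\label{lem:regular}
The bound \eqref{eq:F} holds for every block $I$ of level $l$ with $4^lh\le16$.
\end{lemma}
\begin{proof}
All probabilities are conditional on the start of $I$. Let $t\ge1$. Fix a sub-block $I'$ of level $m$ and a level $l'\le m$, and put $K=2^{m-l'}$. Let $z_a$, $0\le a<K^2$, be the points $2^{-l'}(y_{I''}-y_{I'})$, where $I''$ runs in order over the blocks of level $l'$ in $I'$. The drift is bounded and the time elapsed is at most $16$. So the Gaussian maximal inequality gives
\[
\PP\big(\max_a|z_a|>tK\big)\lesssim e^{-t},\qquad\PP(|y_{i+1}-y_i|>t)\lesssim e^{-t}.
\]

Fix a projection $\Pi$ of rank $k\in\{1,2\}$ and a ball $B$ of radius $2$. By \eqref{eq:density}, given the past at index $a$, the probability that $\Pi z_{a+g}\in B$ is at most $Cg^{-k/2}$. So from any index, the conditional expected number of remaining visits to $B$ is at most $U=C(1+l)K^{2-k}$. By Markov's inequality, applied after each successive group of $\lceil2U\rceil$ visits, the number of visits exceeds $CUt$ with probability at most $Ce^{-t}$.

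There is a deterministic family of at most $(CtK)^C$ such pairs $(\Pi,B)$ with the following property. For any projection $\Pi'$ of rank $k$ and any unit ball $B'$, the set $\{z:|z|\le tK,\ \Pi'z\in B'\}$ is contained in one of the sets $\Pi^{-1}B$. Take a union bound over this family, the pairs $(I',l')$ and the indices $i$. We obtain
\[
\PP\big(F_I>C(1+l)t\big)\lesssim(t2^l)^Ce^{-t}.
\]
The right side is at most $Ce^{-t/2}$ for $t\ge C'(1+l)$, and \eqref{eq:F} follows by integration.
\end{proof}

\end{document}
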